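\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\no}{\mathit{not}}
\newcommand{\lar}{\leftarrow}
\newcommand{\Head}{\mathit{Head}}
\newcommand{\Comp}{\mathit{Comp}}
\newenvironment{claim}[1]
  {\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{#1:}\ }

\begin{document}

\title{\bf Fages' Theorem\\ and Loops without Directed Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Babovich, Erdem and Lifschitz proved that if a nondisjunctive program is
tight on a consistent set $X$ of literals, then $X$ is an answer set exactly
when it is closed and supported. We extend their theorem to programs with
positive cycles on $X$. Suppose that the dependencies along which the level
mapping stays constant contain no directed $k\times k$ grid, for a fixed $k$,
and lead from any literal to at most $n$ literals. Then $X$ is an answer set
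exactly when it is closed and passes a support test nested to a depth
polylogarithmic in $n$. The case $n=0$ gives their theorem. For a finite
program we obtain a completion of quasi-polynomial size, without new atoms,
that is correct on every such $X$. The proof rests on a grid theorem for the
DAG-depth of digraphs. For this support test, the exclusion of grids cannot
be dropped, and the exponent of the logarithm must grow with~$k$.
\end{abstract}

\section{Introduction}

Our subject is the description of the answer sets of a logic program by a
propositional formula in the program's own atoms. Clark's
completion~\cite{cla78} is such a description for tight programs, by a theorem
of Fages~\cite{fag94}. Babovich, Erdem and Lifschitz~\cite{bel00} made the
hypothesis relative to the candidate set~$X$: it suffices to assign ordinals to
the elements of~$X$ so that they decrease along the positive dependencies
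within~$X$.

A single cycle within $X$ can defeat completion. Take the program
\begin{equation}\label{ex}
p\lar q,\quad q\lar p,\quad q\lar\no\ r,\quad r\lar\no\ s,\quad s\lar\no\ r.
\end{equation}
Its completion has the models $\{r\}$, $\{p,q,s\}$ and $\{p,q,r\}$, and the
last one is not an answer set. We can expose it by asking for a rule that
supports $p$ or $q$ and has neither of them as a premise. The only candidate is
$q\lar\no\ r$, which applies in $\{p,q,s\}$ but not in $\{p,q,r\}$.

Our idea is to nest such questions. A set that withstands $d$ rounds of them
will be called $d$-supported, and $0$-supported will mean supported. We let the
level mapping stay constant along some dependencies, called ties. The main
theorem says that polylogarithmically many rounds suffice if the ties contain
no large directed grid. For a finite program the test is expressed by a formula
of quasi-polynomial size.

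Earlier work explains why the theorem takes this form. Tightness on a set was
extended to nested expressions in~\cite{erd03}. For plain supportedness the
weakest possible hypothesis is known: well-supportedness~\cite{fag94}, or
inherent tightness~\cite{lin03} (see also~\cite{you03}). To go further one has
to strengthen the completion. This can be done in polynomial size with new
atoms~\cite{lin03,jan04}, and such translations have been refined for small
treewidth and small strong components~\cite{hec22,fan21}. Without new atoms one
can add loop formulas~\cite{lin04}, or just those of elementary
loops~\cite{geb11}, but there may be exponentially many. Lifschitz and
Razborov~\cite{lif06} showed that small formulas for all programs would give
small formulas for all polynomial-time problems. So some hypothesis on the
program is to be expected.

Quasi-polynomial formulas can be extracted from known parallel algorithms when
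a program has bounded treewidth~\cite{elb10} or proof trees of polynomial
size~\cite{ull88}. Our hypothesis is weaker than bounded treewidth, and it uses
the directions of the dependencies. It holds, for instance, whenever the
positive cycles on $X$ have bounded length. That allows dense dependency
graphs, exponentially many loops, long derivations and exponential proof trees
in the same program.

We first state the theorem, reduce it to a lemma about digraphs, and derive a
corollary about completion. The lemma, which to our knowledge is new, says that
digraphs without a $k\times k$ grid have polylogarithmic DAG-depth. After
proving it we turn to programs with short cycles, and then show that the
support test does not admit a bound of a better form.

\section{Fages' Theorem with Ties}

As in~\cite{bel00}, a program is a possibly infinite set of rules
\begin{equation}\label{rule}
\Head\lar L_1,\dots,L_i,\no\ L_{i+1},\dots,\no\ L_j,
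\end{equation}
where $L_1,\dots,L_j$ are literals and $\Head$ is a literal or $\bot$. We call
$L_1,\dots,L_i$ the {\sl premises} of the rule. Given a consistent set $X$ of
literals, the rule is {\sl applicable} if its premises belong to $X$ and
$L_{i+1},\dots,L_j$ do not. Closed sets, supported sets and answer sets are
defined in the appendix. The {\sl dependency graph on $X$} has vertex set $X$,
and an edge from the head to each premise of every applicable rule with head
in~$X$. Paths and cycles are directed and do not repeat vertices. Logarithms
are binary unless a base is shown.

A {\sl $k$-grid} in a digraph consists of $k$ disjoint paths $P_1,\dots,P_k$
(the rows) and $k$ disjoint paths $Q_1,\dots,Q_k$ (the columns) such that
\begin{itemize}
\item each intersection $P_i\cap Q_j$ is a nonempty path;
\item each row meets the columns in the order $Q_1,\dots,Q_k$, and each column
meets the rows in the order $P_1,\dots,P_k$.
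\end{itemize}
The union of these paths is acyclic. Grids of this kind come
from~\cite{ree96}.

Let $\lambda$ be a function from $X$ to ordinals that does not increase along
any edge of the dependency graph on $X$. A {\sl tie} is an edge whose ends have
the same value of $\lambda$. A program $\Pi$ is {\sl $(k,n)$-tight on $X$} if
such a $\lambda$ can be chosen so that
\begin{itemize}
\item the digraph of ties contains no $k$-grid, and
\item from any literal, at most $n$ literals can be reached by following one or
more ties.
\end{itemize}
For a finite program the second condition holds for some $n$ bounded by the
size of the program, and we say simply {\sl $k$-tight}. In that case $\lambda$
can be chosen so that the ties are the edges inside strong components. Thus a
finite program is $k$-tight on $X$ iff no strong component of its dependency
graph on $X$ contains a $k$-grid.

For $L\in X$ and $S\subseteq X$ we define by recursion on $d$ when $L$ is
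{\sl $d$-supported outside $S$}:
\begin{itemize}
\item $L$ is $0$-supported outside $S$ if it is the head of an applicable rule.
\item $L$ is $(d+1)$-supported outside $S$ if for every $M\in X$ there is an
applicable rule with head $L$ or $M$ whose premises do not belong to
$S'=S\cup\{L,M\}$ and are $d$-supported outside $S'$.
\end{itemize}
The set $X$ is {\sl $d$-supported by $\Pi$} if each of its elements is
$d$-supported outside~$\emptyset$. Taking $M=L$ shows that a $d$-supported set
is supported. The extra literal $M$ is borrowed from the pebble game of Dymond
and Tompa~\cite{dym85}. A similar device is used in local search on
graphs~\cite{lle89}.

\begin{claim}{Theorem}
For every $k\geq2$ there is a constant $c\geq1$ with the following property.
Let $\Pi$ be a program and $X$ a consistent set of literals such that $\Pi$ is
$(k,n)$-tight on $X$, and let $d\geq c\log^c(n+1)$. Then $X$ is an answer set
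for $\Pi$ iff $X$ is closed under and $d$-supported by~$\Pi$.
\end{claim}

If $\Pi$ is tight on $X$ in the sense of~\cite{bel00}, then there are no ties.
We may take $n=d=0$, and we recover the theorem of that paper.

The proof uses the DAG-depth of Ganian et al.~\cite{gan14}. Let $H$ be a finite
set of vertices of a digraph. For $v\in H$, let $R_H(v)$ be the set of vertices
reachable from $v$ inside $H$, including~$v$. Call $H$ {\sl rooted} if
$H=R_H(v)$ for some~$v$. The {\sl depth} of $H$ is
$$
\delta(H)=
\begin{cases}
0&\text{if $H=\emptyset$,}\\
1+\min_{u\in H}\delta(H\setminus\{u\})&\text{if $H$ is rooted,}\\
\max_{v\in H}\delta(R_H(v))&\text{otherwise.}
\end{cases}
$$
The depth of a finite digraph is the depth of its vertex set. We will use three
properties:
\begin{enumerate}
\item[(D1)] if $H'\subseteq H$ then $\delta(H')\leq\delta(H)$;
\item[(D2)] $\delta(H)=\max_{v\in H}\delta(R_H(v))$ for nonempty $H$;
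\item[(D3)] $\delta(H\setminus S)\geq\delta(H)-|S|$.
\end{enumerate}
To prove (D1) by induction on $|H|$, it is enough to consider rooted $H$
and~$H'$. If $u$ attains the minimum for $H$, then
$H'\setminus\{u'\}\subseteq H\setminus\{u\}$ for some $u'\in H'$, and the
induction hypothesis applies. Property (D2) follows from (D1). For (D3), observe
that each $R_H(v)$, whether or not it contains a given vertex $u$, has depth at
most $1+\delta(H\setminus\{u\})$.

A set $U\subseteq X$ is {\sl unfounded} if every applicable rule with head in
$U$ has a premise in~$U$.

\begin{claim}{Lemma 1}
Every answer set for $\Pi$ is closed under $\Pi$ and $d$-supported by $\Pi$ for
all~$d$.
\end{claim}

\pf{Proof}
Let $X$ be an answer set. Closure is immediate. Derive literals from
$\emptyset$ in stages, using the rules of $\Pi^X$. The derived literals form a
subset of $X$ closed under $\Pi^X$, so they exhaust $X$. Hence each element of
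$X$ is the head of an applicable rule whose premises first appear at earlier
stages.

We show by induction on $d$ that $L$ is $d$-supported outside $S$ whenever no
element of $S$ appears earlier than $L$. The case $d=0$ is clear. In the
induction step, given $M$, take the earlier of $L$ and $M$ (either one if they
appear together) and the rule that first derives it. The premises of this rule
appear before all elements of $S\cup\{L,M\}$. So they lie outside that set, and
the induction hypothesis applies to them.

\begin{claim}{Lemma 2}
If $X$ has a finite nonempty unfounded subset $U$ whose depth in the dependency
graph on $X$ is at most $d$, then $X$ is not $d$-supported.
\end{claim}

\pf{Proof}
We show by induction on $d$ that if $L\in U\setminus S$ and the set
$R=R_{U\setminus S}(L)$ has depth at most $d$, then $L$ is not $d$-supported
outside $S$. The lemma is the case $S=\emptyset$.

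For $d=0$ there is nothing to prove, because $R$ is nonempty. For $d>0$ choose
$M\in R$ with $\delta(R\setminus\{M\})\leq d-1$, and let $S'=S\cup\{L,M\}$.
Consider an applicable rule with head $L$ or $M$ and no premise in $S'$. It has
a premise $L'\in U$. Then $L'\in R$, and
$R_{U\setminus S'}(L')\subseteq R\setminus\{M\}$. By (D1) and the induction
hypothesis, $L'$ is not $(d-1)$-supported outside $S'$. So no rule meets the
requirement for this~$M$.

\begin{claim}{Lemma 3}
For every $k\geq2$ there is a constant $c\geq1$ such that, for all $n\geq2$,
every digraph with at most $n$ vertices and no $k$-grid has depth at most
$c\log^c n$.
\end{claim}

Lemma~3 is proved in the next section.

\pf{Proof of the Theorem}
Take $c$ from Lemma~3. One direction is Lemma~1. For the other, suppose that
$X$ is closed and $d$-supported, and that a proper subset $Y$ of $X$ is closed
under $\Pi^X$. Then $X\setminus Y$ is unfounded. Choose $L\in X\setminus Y$
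with $\lambda(L)$ least, and let $U$ be the set of literals reachable from $L$
inside $X\setminus Y$. The set $U$ is unfounded too. By the choice of $L$, the
function $\lambda$ is constant on $U$, so all edges inside $U$ are ties. Hence
$|U|\leq n+1$ and $U$ contains no $k$-grid.

If $n=0$ then $U=\{L\}$ and $U$ contains no edge, so $L$ is not the head of an
applicable rule. If $n\geq1$ then $\delta(U)\leq d$ by Lemma~3, and Lemma~2
applies. In both cases $X$ is not $d$-supported, a contradiction.
\medskip

Now let $\Pi$ be a finite program without classical negation, of size
$N\geq2$. Write $B(r)$ for the body of a rule $r$ read as a conjunction, with
$\no$ read as~$\neg$. For an atom $A$ and a set $S$ of atoms, let
$\sigma_0(S,A)$ be the disjunction of $B(r)$ over the rules with head $A$, and
let
$$
\sigma_{d+1}(S,A)=\bigwedge_M\Bigl(M\rightarrow\bigvee_r\Bigl(B(r)\wedge
   \bigwedge_{A'}\sigma_d(S\cup\{A,M\},A')\Bigr)\Bigr).
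$$
Here $M$ ranges over the atoms of $\Pi$, $r$ over the rules with head $A$ or
$M$ and no premise in $S\cup\{A,M\}$, and $A'$ over the premises of $r$. The
formula $\Comp_d(\Pi)$ is the conjunction of the rules of $\Pi$, read as
implications, and of the formulas $A\rightarrow\sigma_d(\emptyset,A)$ for all
atoms $A$ of~$\Pi$.

The models of $\Comp_d(\Pi)$ are the closed $d$-supported sets. In particular,
$\Comp_0(\Pi)$ is equivalent to Clark's completion. Each step of the recursion
multiplies the size by $O(N^2)$, so $\Comp_d(\Pi)$ can be written down in time
$N^{O(d+1)}$.

\begin{claim}{Corollary 1}
Fix $k\geq2$, and let $c$ be as in the theorem. For any finite program $\Pi$ of
size $N$ without classical negation, the formula $\Comp_d(\Pi)$ with
$d=\lceil c\log^c(N+1)\rceil$ has size $2^{O(\log^{c+1}N)}$. Every answer set
for $\Pi$ satisfies it, and every model of it on which $\Pi$ is $k$-tight is an
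answer set.
\end{claim}

The formula depends neither on $X$ nor on the level mapping. With directions
ignored, a $k$-grid has the $k\times k$ square grid as a minor, and so has
treewidth at least~$k$. Thus Corollary~1 applies whenever the strong components
of the dependency graph on $X$ have treewidth less than~$k$.

\section{Digraphs without Grids}

We need two published results about directed treewidth. Their terms are
explained in the appendix.
\begin{itemize}
\item A digraph with a haven of order $t$ has directed treewidth at least
$t-1$ \cite{joh01}.
\item There is a function $f$ such that every digraph of directed treewidth at
least $f(k)$ has the cylindrical grid of order $k$ as a butterfly
minor~\cite{kaw15}.
\end{itemize}
Acyclic digraphs have directed treewidth $0$, so these results alone do not
bound depth. We use them only to obtain separators.

\begin{claim}{Lemma 4}
Every finite digraph $G$ without a $k$-grid has a set $S$ of at most $f(k)$
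vertices such that each strong component of $G-S$ contains at most half of the
vertices of~$G$.
\end{claim}

\pf{Proof}
Otherwise assign to each $S$ with $|S|\leq f(k)$ the strong component of $G-S$
that has more than half of the vertices. This is a haven of order $f(k)+1$. So
$G$ has the cylindrical grid of order $k$ as a butterfly minor. The $k$ cycles
of that digraph, cut open, and its $k$ outward paths form a $k$-grid.

It remains to see that undoing a butterfly contraction preserves the existence
of a $k$-grid. Suppose that the contracted edge $uv$ is the only edge
leaving~$u$; the other case is symmetric. A row or column through the contracted
vertex now passes through $v$, and also through $u$ if it arrives by an edge
into $u$. An edge shared by a row and a column is lifted in the same way for
both. Every intersection is then still a path.
\medskip

For an integer $\theta\geq1$, let
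$$Y(\theta,H)=\{v\in H:\delta(R_H(v))\geq\theta\}.$$
By (D1) and (D2), this set grows with $H$, is closed under predecessors in $H$,
and is nonempty iff $\delta(H)\geq\theta$. The next lemma finds a set $H$ whose
deep subsets all overlap heavily, at many scales at once. Its proof iterates the
usual ball-growing argument.

\begin{claim}{Lemma 5}
Let $K,m\geq1$ and $n\geq2$ be integers, and let $q=\lceil\log_{10/9}n\rceil$.
If a digraph with at most $n$ vertices has depth greater than $Kq^m$, then there
are a vertex set $H$ and integers $\theta_0\geq\dots\geq\theta_m=1$ such that
$\delta(H)\geq\theta_0+K$ and
\begin{equation}\label{stab}
|Y(\theta_i,H')|\geq0.9\,|Y(\theta_i,H)|
\end{equation}
whenever $1\leq i\leq m$, $H'\subseteq H$ and $\delta(H')\geq\theta_{i-1}$.
\end{claim}

\pf{Proof}
We construct sets $H_m\supseteq\dots\supseteq H_0$ with
$\delta(H_i)\geq\theta_i+Kq^i$. Let $H_m$ be the whole vertex set. Given $H_i$
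and $\theta_i$, define for $0\leq j\leq q$
$$
y_j=\min\bigl\{|Y(\theta_i,H')|:H'\subseteq H_i,\
   \delta(H')\geq\theta_i+jKq^{i-1}\bigr\}.
$$
These numbers lie between $1$ and $n\leq(10/9)^q$. Hence $y_j\geq0.9\,y_{j+1}$
for some $j<q$. Put $\theta_{i-1}=\theta_i+jKq^{i-1}$, and let $H_{i-1}$ attain
the minimum $y_{j+1}$. Then $\delta(H_{i-1})\geq\theta_{i-1}+Kq^{i-1}$, and
(\ref{stab}) holds for this $i$ with $H_{i-1}$ in place of $H$. It remains true
when $H_{i-1}$ is replaced by a subset. So we can take $H=H_0$.

\pf{Proof of Lemma 3}
Set
$$w=k^3+2,\qquad p=k^3\,2^{w^2},\qquad m=4p+3,\qquad K=\max(w,f(k)).$$
We show that a digraph $G$ with at most $n$ vertices and no $k$-grid has depth
at most $Kq^m$. Since $q\leq8\log n$, the lemma follows with $c=8^mK$.

Assume that the depth is greater, and apply Lemma~5. Write
$$Y_i=Y(\theta_i,H),\qquad Y_i^S=Y(\theta_i,H\setminus S).$$
Then $Y_0\subseteq\dots\subseteq Y_m$ and $Y_i^S\subseteq Y_i$. If $|S|\leq K$
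then all the sets $Y_i^S$ are nonempty, by (D3). Applying (\ref{stab}) to
$H'=R_{H\setminus S}(v)$ gives, for $1\leq i\leq m$:
\begin{quote}
$(*)$\quad every $v\in Y_{i-1}^S$ reaches, inside $H\setminus S$, at least
$0.9\,|Y_i|$ vertices of $Y_i^S$.
\end{quote}
We construct a $k$-grid in four steps.

\medskip\noindent
{\sl Step 1: $|Y_{i-1}|\leq\frac23|Y_i|$ for $2\leq i\leq m$.}
Let $S$ be given by Lemma~4 for the subgraph induced by $Y_i$. In the subgraph
induced by $Y_{i-1}^S$, choose a strong component $C$ that no edge of this
subgraph leaves, and a vertex $v\in C$. Then $|C|\leq0.5\,|Y_i|$. Since
$Y_{i-1}^S$ is closed under predecessors in $H\setminus S$, the only vertices of
$Y_{i-1}^S$ that $v$ reaches inside $H\setminus S$ are those of $C$. By $(*)$,
$v$ misses at most $0.1\,|Y_i|$ vertices of $Y_i$. Hence
$|Y_{i-1}^S|\leq0.6\,|Y_i|$. On the other hand, $(*)$ for $i-1$ gives
$|Y_{i-1}^S|\geq0.9\,|Y_{i-1}|$.

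\medskip\noindent
{\sl Step 2: disjoint paths.}
For $1\leq i<m$, let $F_i$ be the set of vertices of $H$ that are reachable
inside $H$ from more than two thirds of the vertices of $Y_i$. This set is
closed under successors in $H$. Since $Y_{i-1}$ is closed under predecessors,
Step~1 gives
\begin{equation}\label{apart}
F_i\cap Y_{i-1}=\emptyset\qquad(2\leq i<m).
\end{equation}
Count the pairs $(u,x)\in Y_i\times Y_{i+1}$ such that $u$ does not reach $x$
inside~$H$. By $(*)$ with $S=\emptyset$, there are at most
$0.1\,|Y_i|\,|Y_{i+1}|$ of them. Each $x\in Y_{i+1}\setminus F_i$ occurs in at
least $|Y_i|/3$ of them. Therefore
\begin{equation}\label{most}
|Y_{i+1}\setminus F_i|\leq0.3\,|Y_{i+1}|.
\end{equation}

Form $G'$ from the subgraph induced by $H$ by deleting, for $2\leq i\leq m-2$,
all edges from $Y_i\setminus F_{i-1}$ to $H\setminus Y_i$. We claim that no set
$S$ with $|S|\leq K$ meets all paths of $G'$ from $Y_1$ to $H\setminus Y_{m-2}$.

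Choose $v_1\in Y_1^S$. By $(*)$ and (\ref{most}), we can choose in turn
$v_i\in Y_i^S\cap F_{i-1}$, for $i=2,\dots,m$, so that $v_{i-1}$ reaches $v_i$
inside $H\setminus S$. The resulting walk stays in $Y_i$ up to $v_i$, and in
$F_{i-1}$ from $v_i$ on. So it uses no deleted edge. By (\ref{apart}) it ends
outside $Y_{m-2}$. This proves the claim.

By Menger's theorem, $G'$ has disjoint paths $P_1,\dots,P_w$ from $Y_1$ to
$H\setminus Y_{m-2}$. For $3\leq i\leq m-2$, let $x_{a,i}$ be the last vertex of
$P_a$ in $Y_i$. By the definition of $G'$ and by (\ref{apart}),
$$x_{a,i}\in Y_i\cap F_{i-1},\qquad x_{a,i}\notin Y_{i-2}.$$

\medskip\noindent
{\sl Step 3: links between the paths.}
For $1\leq j\leq p$, call $W_j=Y_{4j+1}\setminus Y_{4j-3}$ the $j$th
{\sl window}. The windows are disjoint, and a walk in $H$ never returns from a
later window to an earlier one.

Let $1\leq a,b\leq w$. The vertex $x_{a,4j-1}$ reaches at least nine tenths of
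$Y_{4j}$, and $x_{b,4j+1}$ is reachable from more than two thirds of $Y_{4j}$.
So $H$ contains a path from the first vertex to the second. It starts outside
$Y_{4j-3}$ and ends in $Y_{4j+1}$, and hence lies in $W_j$.

For $a\neq b$, a {\sl link} from $a$ to $b$ is a path from a vertex of $P_a$ to
a vertex of $P_b$ with no inner vertex on $P_1,\dots,P_w$. Let $D_j$ be the
digraph on $\{1,\dots,w\}$ that has an edge from $a$ to $b$ when $W_j$ contains
such a link. Cutting the paths just found at their visits to $P_1,\dots,P_w$
shows that $D_j$ is strongly connected. By the choice of $p$, some $k^3$ windows
have the same digraph $D$. From now on we use these windows only.

\medskip\noindent
{\sl Step 4: the grid.}
There are distinct vertices $a_1,\dots,a_k$ of $D$ such that, for each $i<k$,
some path from $a_i$ to $a_{i+1}$ has fewer than $k$ edges and avoids the other
chosen vertices. Indeed, if $D$ has a path with $k$ vertices, take its vertices.
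Otherwise fix a path for each ordered pair of vertices; each has fewer than $k$
vertices. Choose distinct $a_1,\dots,a_k$ uniformly at random. For
$i'\notin\{i,i+1\}$, the probability that $a_{i'}$ lies on the path from $a_i$
to $a_{i+1}$ is less than $k/(w-2)=1/k^2$. There are fewer than $k^2$ pairs
$(i,i')$, so some choice works.

Together these paths form a walk in $D$, with fewer than $k^2$ edges, that
visits $a_1,\dots,a_k$ once each and in this order. Divide our windows into $k$
consecutive groups of $k^2$. In each group, represent the $t$th edge of the walk
by a link in the $t$th window. Join the end of each link to the beginning of the
next along the path $P_a$ that contains both. This is possible because the next
link lies in a later window.

The result is a path. Its links lie in different windows, consecutive joining
segments lie on different paths $P_a$, and nonconsecutive segments span disjoint
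ranges of windows. It meets $P_{a_1},\dots,P_{a_k}$ in this order, each in a
single subpath. Paths built from different groups are disjoint, and every
$P_{a_i}$ meets them in the order of the groups. So they are the columns of a
$k$-grid with rows $P_{a_1},\dots,P_{a_k}$, contrary to the assumption on~$G$.

\section{Programs with Short Cycles}

Fages' condition forbids positive cycles. A natural relaxation is to bound their
length, and this leaves room for large loops. Consider, for $0\leq t<r$ and
$1\leq i,j\leq r$, the rules
$$
\begin{array}{ll}
z_{t+1}\lar b_{t,1},\dots,b_{t,r},\qquad& z_t\lar z_{t+1},\\
b_{t,j}\lar a_{t,i},\no\ e_{t,i,j},&\\
a_{t,i}\lar z_t,& a_{t,i}\lar\no\ u_{t,i},
\end{array}
$$
together with the rules $x\lar\no\ x'$ and $x'\lar\no\ x$ for each atom $x$ of
the form $e_{t,i,j}$ or $u_{t,i}$. Every positive cycle of this program has
length~$4$. Yet the program has exponentially many loops, and its dependency
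graph contains $K_{r,r}$. In the answer set where all $e_{t,i,j}$ are false and
$u_{t,i}$ is true exactly for $t>0$, deriving $z_r$ takes $3r$ stages, and every
proof tree for $z_r$ has at least $r^r$ leaves.

\begin{claim}{Proposition 1}
Let $\ell\geq2$. A finite strongly connected digraph in which every cycle has at
most $\ell$ edges contains no $12\ell^2$-grid.
\end{claim}

\pf{Proof}
Suppose that there is a $k$-grid with $k=12\ell^2$, and pick a vertex $v_{i,j}$
in each intersection $P_i\cap Q_j$. Let $a=v_{1,1}$ and $z=v_{k,k}$. Let $R$ be
a shortest path from $z$ to $a$, and let $g(x)$ be the distance from $z$ to $x$.
The vertices of $R$ have the values $0,1,2,\dots$ of $g$, in this order.

Consider any path $P$ from $a$ to $z$. Call a vertex of $R$ a {\sl record}
of~$P$ if it lies on $P$ and precedes on $P$ all earlier vertices of $R$ that
lie on $P$. Both $z$ and $a$ are records. The segments of $R$ and of $P$ between
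two consecutive records form a cycle. Therefore:
\begin{itemize}
\item consecutive records are at most $\ell-1$ edges apart on $P$;
\item from one record to the next along $P$, the value of $g$ drops by at least
$1$ and at most $\ell-1$;
\item at a vertex of $P$ between consecutive records, $g$ differs by less than
$\ell$ from its value at either of them.
\end{itemize}
If $x$ precedes $y$ on $P$ by at least $5\ell^2$ edges, then at least $5\ell$
records lie between them, and so $g(x)-g(y)>3\ell$.

Let $o=v_{k/2,k/2}$. For $1\leq s\leq\ell$, let $T_s$ be the path that follows
row $s$ from $v_{s,1}$ to $v_{s,k+1-s}$ and then column $k+1-s$ to
$v_{k,k+1-s}$. These $\ell$ paths are disjoint. The grid contains a path from
$a$ to $z$ through $v_{s,1}$, $o$ and $v_{k,k+1-s}$, and on it these three
vertices are at least $5\ell^2$ edges apart. Hence $g>g(o)+3\ell$ at the
beginning of $T_s$, and $g<g(o)-3\ell$ at its end.

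Extend $T_s$ within the grid to a path from $a$ to $z$. By the three properties
above, some record $x$ of this path lies on $T_s$ and satisfies
$g(o)\leq g(x)\leq g(o)+\ell-2$. But $R$ has at most $\ell-1$ such vertices, and
they cannot meet $\ell$ disjoint paths.

\begin{claim}{Corollary 2}
For every $\ell$ there is a constant $c$ with the following property. Let $\Pi$
be a finite program of size $N$ without classical negation, let
$d\geq c\log^c(N+1)$, and let $X$ be a set of its atoms such that the dependency
graph on $X$ has no cycle longer than $\ell$. Then $X$ is an answer set for
$\Pi$ iff $X$ satisfies $\Comp_d(\Pi)$.
\end{claim}

To derive this from the theorem, apply Proposition~1 to each strong component.

\section{How Much Nesting Is Needed}

Let $G$ be a finite strongly connected digraph whose vertex set $V$ has at least
two elements. Let $\Pi_G$ consist of the rules $u\lar v$ for the edges $uv$
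of~$G$. The set $V$ is closed under $\Pi_G$ and is not an answer set. By
Lemma~2, it is not $d$-supported when $d\geq\delta(V)$. This bound is sharp
within a factor of two.

\begin{claim}{Proposition 2}
If $2d<\delta(V)$ then $V$ is $d$-supported by $\Pi_G$. In particular, this is
so if $G$ contains a $(2d+1)$-grid.
\end{claim}

\pf{Proof}
We show by induction on $d$ that $L\in V\setminus S$ is $d$-supported outside
$S$ if the set $R=R_{V\setminus S}(L)$ has depth greater than $2d$. For $d=0$
this holds because every vertex has an outgoing edge. Let $d>0$ and $M\in V$. By
(D3) and (D2), the set $R'=R\setminus\{L,M\}$ has a vertex $z$ with
$\delta(R_{R'}(z))>2(d-1)$. On a path from $L$ to $z$ in $R$, let $u$ be the
last vertex in $\{L,M\}$, and let $v$ be the next one. Then $v$ reaches all of
$R_{R'}(z)$ while avoiding $S\cup\{L,M\}$. By the induction hypothesis, the rule
$u\lar v$ is as required.

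For the second assertion we check, by induction on $k$, that the vertex set of a
$k$-grid has depth at least $k$. Discard the parts of the rows before $Q_1$ and
the parts of the columns before $P_1$. What remains is rooted, and deleting any
vertex from it leaves a $(k-1)$-grid.
\medskip

For instance, take the $k\times k$ square grid directed rightward and downward,
and add an edge from its last corner to its first. The resulting program has
$n=k^2$ atoms and needs $d\geq\sqrt n/2$. So the theorem fails if grids are
allowed. Its exponent cannot be made independent of $k$ either.

\begin{claim}{Proposition 3}
For every $j\geq1$ there are arbitrarily large strongly connected digraphs
without a $(2j+3)$-grid whose depth is $\Omega((\log n/\log\log n)^j)$, where
$n$ is the number of vertices.
\end{claim}

\pf{Proof}
Fix $h\geq2$. We construct acyclic digraphs $G_j$, each with a root that reaches
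every vertex, such that $G_j$ has depth at least $h^j$ and no $(2j+2)$-grid. Let
$G_0$ be a single vertex. Given $G_j$, put $T_1=G_j$. Form $T_{t+1}$ from one
copy of $G_j$ (the top) and $h^j+1$ copies of $T_t$, with an edge from every
vertex of the top to the root of every copy of $T_t$. Let $G_{j+1}=T_h$.

Suppose that a subset $A$ of the top has depth at least $a$. Then the union of
$A$ with $a+1$ copies of $T_t$ has depth at least $a+\delta(T_t)$. This follows
by induction on~$a$. For $a>0$ we may assume that $A$ is rooted, so that the
union is rooted. Deleting a vertex leaves $a$ intact copies and a subset of $A$
of depth at least $a-1$. Consequently $\delta(T_{t+1})\geq h^j+\delta(T_t)$, and
$\delta(G_{j+1})\geq h^{j+1}$.

Suppose that $G_{j+1}$ contains a $(2j+4)$-grid. Two consecutive rows and two
consecutive columns bound a cell, which is a cycle of the underlying undirected
graph. Adjacent cells share an edge, so all cells lie in one 2-connected block.
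A block is contained in one copy of $G_j$ together with the roots directly below
it, and those roots have no outgoing edges in the block. Drop the first and last
rows and columns, and trim the loose ends. Every vertex of the remaining
$(2j+2)$-grid has an outgoing edge on a cell. So that grid lies in the copy of
$G_j$, which is impossible.

Finally, add to $G_j$ a vertex joined in both directions to all others. The
result is strongly connected and has no $(2j+3)$-grid. Since
$|G_{j+1}|\leq|G_j|\,(h^j+2)^h$, its number $n$ of vertices satisfies
$\log n=O(h\log h)$ for fixed $j$. Letting $h$ grow proves the proposition.

\section{Discussion}

The theorem of~\cite{bel00} survives the presence of positive cycles, at the
price of polylogarithmic nesting, as long as the ties exclude a fixed grid. That
paper closes with a program on which completion fails, an encoding of
Hamiltonian cycles. Its only positive recursion is in the rule
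\begin{verbatim}
   reachable(V) :- reachable(U), in(U,V).
\end{verbatim}
Its constraints allow at most one true atom {\tt in(U,V)} for each {\tt V}. On a
closed set, therefore, at most one tie leaves each literal, whereas a $2$-grid
has a vertex with two outgoing edges. So the program is $2$-tight on all of its
closed sets, whatever the input graph, and the formula of Corollary~1 describes
its answer sets exactly.

This example also indicates that polynomial size should not be expected in
Corollary~1, even for $k=2$. When the input graph is complete, a formula for
these answer sets decides whether a permutation is a single cycle. That problem
is complete for logarithmic space~\cite{coo87}.

Two limitations should be kept in mind. First, the constant $c$ that our proof
gives is enormous, and we make no claim about practical solving.
Propositions~2 and~3 force the exponent to grow only linearly with $k$, and its
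true growth is open. Second, these propositions concern $d$-supportedness, not
arbitrary formulas. Some programs with large grids have small descriptions of
other kinds, for instance programs with small proof trees~\cite{ull88}.

\section*{Acknowledgements}

The passage from linked paths to a grid in the proof of Lemma~3 follows a
pattern familiar from proofs of grid theorems~\cite{die99,hat24}. The choice of
a literal of least level in the proof of the theorem is taken
from~\cite{bel00}.

\section*{Appendix: Definitions}

Let $X$ be a consistent set of literals. It is {\sl closed under} $\Pi$ if it
contains the head of every applicable rule; in particular, no rule with head
$\bot$ may be applicable. It is {\sl supported by} $\Pi$ if each of its elements
is the head of an applicable rule. The {\sl reduct} $\Pi^X$ is obtained by
dropping the rules~(\ref{rule}) in which one of $L_{i+1},\dots,L_j$ belongs
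to~$X$, and keeping only the head and the premises of the others. The set $X$ is
an {\sl answer set} for $\Pi$ if it is closed under $\Pi^X$ and none of its
proper subsets is.

A {\sl haven of order $t$} in a digraph $G$ assigns to each set $S$ of fewer
than $t$ vertices a strong component $\beta(S)$ of $G-S$, in such a way that
$S'\subseteq S$ implies $\beta(S)\subseteq\beta(S')$. A {\sl butterfly
contraction} contracts an edge $uv$ that is the only edge leaving $u$ or the
only edge entering $v$. A {\sl butterfly minor} of $G$ is obtained from a
subgraph of $G$ by such contractions. The {\sl cylindrical grid of order $k$}
consists of $k$ concentric cycles, oriented alike, and $2k$ disjoint radial
paths, alternately outward and inward, each of which meets each cycle in one
vertex. Directed treewidth is defined in~\cite{joh01}; we use it only through
the two results quoted before Lemma~4.

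\begin{thebibliography}{99}

\bibitem{bel00}
Y.~Babovich, E.~Erdem and V.~Lifschitz.
Fages' theorem and answer set programming.
In {\it Proc.\ NMR}, 2000.

\bibitem{cla78}
K.~Clark. Negation as failure.
In {\it Logic and Data Bases}, Plenum Press, 1978.

\bibitem{coo87}
S.~Cook and P.~McKenzie.
Problems complete for deterministic logarithmic space.
{\it Journal of Algorithms} 8, 1987.

\bibitem{die99}
R.~Diestel, T.~Jensen, K.~Gorbunov and C.~Thomassen.
Highly connected sets and the excluded grid theorem.
{\it Journal of Combinatorial Theory B} 75, 1999.

\bibitem{dym85}
P.~Dymond and M.~Tompa.
Speedups of deterministic machines by synchronous parallel machines.
{\it Journal of Computer and System Sciences} 30, 1985.

\bibitem{elb10}
M.~Elberfeld, A.~Jakoby and T.~Tantau.
Logspace versions of the theorems of Bodlaender and Courcelle.
In {\it Proc.\ FOCS}, 2010.

\bibitem{erd03}
E.~Erdem and V.~Lifschitz. Tight logic programs.
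{\it Theory and Practice of Logic Programming} 3, 2003.

\bibitem{fag94}
F.~Fages.
Consistency of Clark's completion and existence of stable models.
{\it Journal of Methods of Logic in Computer Science} 1, 1994.

\bibitem{fan21}
J.~Fandinno and M.~Hecher.
Treewidth-aware complexity in ASP: not all positive cycles are equally hard.
In {\it Proc.\ AAAI}, 2021.

\bibitem{gan14}
R.~Ganian, P.~Hlin\v{e}n\'y, J.~Kneis, A.~Langer, J.~Obdr\v{z}\'alek and
P.~Rossmanith. Digraph width measures in parameterized algorithmics.
{\it Discrete Applied Mathematics} 168, 2014.

\bibitem{geb11}
M.~Gebser, J.~Lee and Y.~Lierler. On elementary loops of logic programs.
{\it Theory and Practice of Logic Programming} 11, 2011.

\bibitem{hat24}
M.~Hatzel, S.~Kreutzer, M.~Milani and I.~Muzi.
Cycles of well-linked sets and an elementary bound for the directed grid
theorem. In {\it Proc.\ FOCS}, 2024.

\bibitem{hec22}
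M.~Hecher.
Treewidth-aware reductions of normal ASP to SAT: is normal ASP harder than SAT
after all? {\it Artificial Intelligence} 304, 2022.

\bibitem{jan04}
T.~Janhunen. Representing normal programs with clauses.
In {\it Proc.\ ECAI}, 2004.

\bibitem{joh01}
T.~Johnson, N.~Robertson, P.~Seymour and R.~Thomas. Directed tree-width.
{\it Journal of Combinatorial Theory B} 82, 2001.

\bibitem{kaw15}
K.~Kawarabayashi and S.~Kreutzer. The directed grid theorem.
In {\it Proc.\ STOC}, 2015.

\bibitem{lif06}
V.~Lifschitz and A.~Razborov. Why are there so many loop formulas?
{\it ACM Transactions on Computational Logic} 7, 2006.

\bibitem{lin03}
F.~Lin and J.~Zhao.
On tight logic programs and yet another translation from normal logic programs
to propositional logic. In {\it Proc.\ IJCAI}, 2003.

\bibitem{lin04}
F.~Lin and Y.~Zhao.
ASSAT: computing answer sets of a logic program by SAT solvers.
{\it Artificial Intelligence} 157, 2004.

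\bibitem{lle89}
D.~Llewellyn, C.~Tovey and M.~Trick. Local optimization on graphs.
{\it Discrete Applied Mathematics} 23, 1989.

\bibitem{ree96}
B.~Reed, N.~Robertson, P.~Seymour and R.~Thomas. Packing directed circuits.
{\it Combinatorica} 16, 1996.

\bibitem{ull88}
J.~Ullman and A.~Van Gelder. Parallel complexity of logical query programs.
{\it Algorithmica} 3, 1988.

\bibitem{you03}
J.-H.~You, L.-Y.~Yuan and M.~Zhang.
On the equivalence between answer sets and models of completion for nested
logic programs. In {\it Proc.\ IJCAI}, 2003.

\end{thebibliography}

\end{document}
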